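# Learning the Optimal Recommendation from One, Two or Three Explorative Users

Claude

*Autonomous unpublished manuscript*

## Abstract

An explorative user keeps a confidence interval for each item, rejects items that are clearly dominated, and never reports her rewards. Yao et al. (2021) showed that finding her best item with error probability $\delta$ takes about $\delta^{-1/\alpha}$ recommendations, where $\alpha$ sets the width of her intervals. We determine how far this cost falls when the system can consult a fixed number of independent users with the same preferences. Consider any Gaussian instance with distinct means, and time bounds that hold with probability tending to one. With one user, the optimal bound is $\delta^{-1/\alpha+o(1)}$. With two users, it is

$$\exp\Big((2+o(1))\sqrt{\log(1/\delta)/\alpha}\Big),$$

and the constant 2 is sharp whatever the gaps and the number of items. With three users and at least five items, it is $\Theta(\log(1/\delta))$, as if the rewards were observed. Some condition on the number of items is necessary: with two items, no fixed number of users gives even a polylogarithmic bound.

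## 1 Introduction

A recommender system often learns from people who are themselves still learning. Yao et al. (2021) modeled such a person in a $K$-armed bandit. She sees the rewards of the arms she accepts and builds UCB-style intervals from them. The system sees only whether she accepts. Their algorithm finds the best arm in roughly $\delta^{-1/\alpha}$ steps, and they matched this exponent with instances that depend on $\delta$. Observed rewards would require only $O(\log(1/\delta))$ steps. They left learning from a population of users as a direction for future work.

We study the simplest population: $m$ users who share the same mean rewards but learn separately. One could run a single-user algorithm at confidence $\delta^{1/m}$ on each of them and require agreement. This costs about $\delta^{-1/(m\alpha)}$, which suggests that every fixed population pays a polynomial price. Table 1 shows that the typical cost is very different.

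**Table 1.** Optimal number of recommendations on any fixed instance with distinct means, where $L=\log(1/\delta)$. Each row has matching upper and lower bounds.

| Users | Arms | Recommendations |
|---|---|---|
| $m=1$ | $K\ge2$ | $\exp\big((1+o(1))L/\alpha\big)$ |
| $m=2$ | $K\ge2$ | $\exp\big((2+o(1))\sqrt{L/\alpha}\big)$ |
| $m\ge3$ | $K\ge5$ | $\Theta(L)$ |
| $m\ge2$ | $K=2$ | $\exp\big((2+o(1))\sqrt{L/(\alpha(m-1))}\big)$ |

The first row is the rate of Yao et al., included as a baseline for fixed instances. The other three rows are our contribution. The error probability is at most $\delta$ throughout, while the time bounds hold with probability $1-o(1)$. Yao et al. ask that the time bound hold with probability $1-2\delta$. Proposition 11 shows that this stricter requirement forces polynomial time for every fixed $m$.

The collapse occurs because the order of recommendations cannot be undone. Once a user knows the best arm well, she hardly samples anything else. She is far more informative if she meets the arms from worst to best, but the system must spend another user to learn that order. The second user's persistent rejections then supply evidence of order $\log^2N$ in $N$ steps, and we show that no strategy can do better. A third user allows some arms to be left deliberately undersampled. Their wide intervals then measure the gaps between the other arms.

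**Related Work.** The closest work is Yao et al. (2021), from which we take the user model and the idea that one bad first reward can lock out an arm. Similar events drive the learning failures in Banihashem et al. (2023). Yao et al. (2022) study regret against one learning user with linear utilities and pairwise choices. We know of no earlier bounds for several explorative users.

A second related direction is best arm identification with fixed confidence. Garivier and Kaufmann (2016) determined the optimal $\Theta(\log(1/\delta))$ cost with observed rewards. Luong et al. (2026) consider one-bit feedback, but their learner chooses the question asked about each sample, and no pull is refused. Our algorithms follow the guess-then-verify pattern of Karnin (2016). Our main lower bound rewrites the later entries of a reward table, in the spirit of Simchowitz et al. (2017), who also measure difficulty up to relabeling of the arms.

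Finally, the two-user rate comes from the chance that a random walk stays above a square-root boundary. Such probabilities were studied by Breiman (1967) and Uchiyama (1980). We prove the estimate we need directly.

## 2 Modeling Several Users' Revealed Preferences

An instance is a vector $\mu\in\mathbb R^K$ with a unique largest entry. Each step has three parts.

1. The system chooses a user $u\in[m]$ and recommends an arm $i\in[K]$.
2. The user accepts or rejects. On her $k$-th acceptance of arm $i$, she privately receives $X^u_{i,k}=\mu_i+\xi^u_{i,k}$. The $\xi^u_{i,k}$ are independent standard Gaussians.
3. The system observes her decision.

The list of recommendations and decisions is the *transcript*. We drop the superscript $u$ when the user is clear. Let $n_i$ be her number of acceptances of arm $i$, and let $n=\sum_i n_i$. Write $\bar X_i(k)$ for the average of her first $k$ rewards from arm $i$, and $\hat\mu_i=\bar X_i(n_i)$. Her interval for arm $i$ is

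$$(lcb_i,ucb_i)=(\hat\mu_i-r_i,\ \hat\mu_i+r_i),\qquad r_i=\sqrt{\Gamma/n_i},\qquad \Gamma=\max\{0,2\alpha\log(\rho_tn)\}.$$

Users start with no observations, and the interval of an untried arm is the whole line. The factor $\rho_t\in[\rho_0,\rho_1]\subset(0,\infty)$ may be any function of the transcript so far. The system knows $\alpha>0$, $\rho_0$ and $\rho_1$. Let $\gamma_-(n)$ and $\gamma_+(n)$ be the values of $\Gamma$ at $\rho_0$ and $\rho_1$. Both equal $2\alpha\log n+O(1)$.

**The decision rule.** The user rejects arm $i$ exactly when $lcb_j\ge ucb_i$ for some $j\ne i$. We ignore the null event that sample means of different arms coincide. The arm with the largest sample mean is then always accepted.

**The objective.** A *procedure* specifies, for each $\delta\in(0,1/3)$, a possibly randomized algorithm that outputs an arm after $\tau$ recommendations in total. It is *correct* if, on every instance, it stops almost surely and errs with probability at most $\delta$. It *finishes within* $T(\delta)$ on $\mu$ if $\mathbb P(\tau\le T(\delta))\to1$ as $\delta\to0$, under every relabeling of the arms of $\mu$. Relabeling prevents the ranking from being built into the procedure.

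Asymptotic notation treats $\mu,K,m,\alpha,\rho_0,\rho_1$ as fixed. When discussing running time, we name the arms so that $\mu_1>\dots>\mu_K$, and put $d_{ij}=\mu_i-\mu_j$ and $\Delta=d_{12}$.

Let $\ell(k)=\log\log(k+15)$. Let $G_B$ be the event that $|\bar X^u_i(k)-\mu_i|\le B\sqrt{\ell(k)/k}$ for all $u,i,k$. By the law of the iterated logarithm, $\mathbb P(G_B)\uparrow1$ as $B\to\infty$. On $G_B$, every tried arm satisfies

$$|\hat\mu_i-\mu_i|\le B\sqrt{\ell(n)/\gamma_-(n)}\;r_i=o(1)\,r_i\qquad(n\to\infty).\tag{1}$$

In particular, once $n$ is large, all the user's intervals contain their true means. She then accepts any arm that is better than all the other arms she has tried.

## 3 Learning from a Few Explorative Users

Our procedures have two phases. Phase-1 spends the first user on a rough ranking. A *sweep* recommends each arm once.

> **Algorithm 1: Phase-1 Scouting**
>
> 1. Make $R=1+\lceil\sqrt L\rceil$ sweeps with user 1.
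> 2. If some count $n_i$ is zero or two counts are equal, call Fallback.
> 3. Otherwise rename the arms so that $n_1>\dots>n_K$, and set $\hat d_{ij}=\sqrt{2\alpha\log R}\,\big(n_j^{-1/2}-n_i^{-1/2}\big)$.

Phase-2 tests the ranking on fresh users. Arm names in Phase-2 refer to this estimated ranking, which may be wrong. A test is a *script* made of two kinds of instruction.

- $\mathrm{Feed}(i,k)$ recommends arm $i$ a total of $k$ times. Each recommendation must be accepted.
- $\mathrm{Check}(a)$ recommends, once each, the arms other than $a$ that the user has tried. Each must be rejected.

A script *passes* if all decisions are as required. For the first script, define

$$k_0=\lceil\log^2M\rceil,\qquad \psi(M)=\frac{\gamma_-(M)}8\Big(\log\frac M{k_0}-2\Big)\sim\frac\alpha4\log^2M .$$

> **Algorithm 2: Phase-2 Ladder** ($m\ge2$)
>
> Let $M\ge3$ be the least integer with $(m-1)\psi(M)\ge\log(2/\delta)$. With each of users $2,\dots,m$:
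>
> 1. Run $\mathrm{Feed}(K,M),\dots,\mathrm{Feed}(2,M)$.
> 2. For $k=1,\dots,M$, run $\mathrm{Feed}(1,1)$, followed by $\mathrm{Check}(1)$ if $k\ge k_0$.
>
> Output arm 1 if all scripts pass. Otherwise call Fallback.

The three-user test has parameters

$$\hat g=\min\{\hat d_{12},\hat d_{23}\},\quad \kappa=\tfrac18\min\{\hat d_{12},\hat d_{34}\},\quad x=\hat d_{24}+\kappa,\quad y=\hat d_{13}-\kappa,\quad \lambda=\frac{\hat d_{34}-\kappa}{x+y}\in(0,1).$$

> **Algorithm 3: Phase-2 Spacer and Gauge** ($m\ge3$, $K\ge5$)
>
> Set $M=1+\lceil16\hat g^{-2}\log(2/\delta)\rceil$ and $M_0=\lceil M^{\lambda^2}\rceil$. Let $k_2,k_3,k_4$ equal $\lceil2\alpha r^{-2}\log M\rceil$ for $r=\hat g/2,\ y,\ x$, respectively.
>
> 1. *Spacer, with user 2:* $\mathrm{Feed}(K,M),\dots,\mathrm{Feed}(3,M)$, $\mathrm{Feed}(2,k_2)$, $\mathrm{Check}(2)$, $\mathrm{Feed}(1,M)$, $\mathrm{Check}(1)$.
> 2. *Gauge, with user 3:* $\mathrm{Feed}(5,M_0)$, $\mathrm{Feed}(4,k_4)$, $\mathrm{Feed}(3,k_3)$, $\mathrm{Check}(3)$, $\mathrm{Feed}(2,M)$, $\mathrm{Feed}(4,1)$, $\mathrm{Feed}(1,M)$, $\mathrm{Check}(1)$.
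>
> Output arm 1 if both scripts pass and the numbers $\theta_S,\theta_G$ of Lemma 4 are at least $\hat g/2$. Otherwise call Fallback.

Fallback uses the principle of Yao et al.: trust rejections only after many acceptances. With $\eta=1/L$, put

$$\beta(n)=2(1+\eta)\log\big(4K(2+\log_{1+\eta}n)^2/\delta\big).$$

> **Fallback.** Keep sweeping with user 1. Mark any arm she rejects at a moment when $\gamma_-(n)\ge\beta(n)$. Marked arms stay in the sweeps. When one unmarked arm remains, output it.

**Theorem 1.** *The following procedures are correct. On every instance with distinct means:*

*(a) For $m=1$, Fallback finishes within $\delta^{-1/\alpha-o(1)}$.*

*(b) For $m\ge2$, Algorithms 1 and 2 finish within $\exp\big((2+o(1))\sqrt{L/(\alpha(m-1))}\big)$.*

*(c) For $m\ge3$ and $K\ge5$, Algorithms 1 and 3 finish within $(16+o(1))(K+1)L/g^2$, where $g=\min\{d_{12},d_{23}\}$.*

We analyze the phases separately and then turn to lower bounds. Full proofs are in the appendices.

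### 3.1 Guarantees for Phase-2

The system never sees which arm caused a rejection. A Check removes this ambiguity.

**Lemma 2.** *If $\mathrm{Check}(a)$ passes when the user has $n$ acceptances, then every tried arm $i\ne a$ satisfies*

$$\hat\mu_a-\hat\mu_i\ge\sqrt{\gamma_-(n)}\,\big(n_a^{-1/2}+n_i^{-1/2}\big).$$

A wrong candidate can therefore pass the Ladder only if its sample mean stays too high at every scale from $k_0$ to $M$. There are order $\log M$ scales, and each contributes order $\log M$ to the exponent.

**Lemma 3.** *If the candidate arm 1 is not the best arm, one Ladder script passes with probability at most $e^{-\psi(M)}$.*

Algorithm 3 does better by certifying a constant gap between averages of $M$ rewards. The Spacer fits the whole interval of arm 2 between arm 1 and the remaining arms. No arm lies between arms 1 and 2, so the Gauge measures that gap from below. It compares arms 3 and 4 while their intervals are narrow. As $\Gamma$ grows, these intervals widen while their centers stay fixed. They can then be compared with arms 1 and 2, and the noisy centers cancel exactly.

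**Lemma 4.** *If the Spacer passes, then $\bar X^2_1(M)-\bar X^2_i(M)\ge\theta_S:=2\sqrt{\gamma_-(M)/k_2}$ for all $i\ge3$. If the Gauge passes, then, with $M_1=M_0+k_3+k_4+M$,*

$$\begin{aligned}
\bar X^3_1(M)-\bar X^3_3(k_3)&\ge\sqrt{\gamma_-(M)}\;k_3^{-1/2},\\
\bar X^3_3(k_3)-\bar X^3_4(k_4)&\ge\sqrt{\gamma_-(M_0)}\,\big(k_3^{-1/2}+k_4^{-1/2}\big),\\
\bar X^3_4(k_4)-\bar X^3_2(M)&\ge-\sqrt{\gamma_+(M_1)}\,\big(k_4^{-1/2}+M^{-1/2}\big).
\end{aligned}\tag{2}$$

*Hence $\bar X^3_1(M)-\bar X^3_2(M)\ge\theta_G$, where $\theta_G$ is the sum of the three right-hand sides.*

### 3.2 Guarantees for Phase-1

Phase-1 needs only to be consistent, since Phase-2 controls the error probability.

**Lemma 5.** *Let arm 1 be the unique best arm, and make $R$ sweeps with one user. Almost surely, as $R\to\infty$, we have $n_1\sim R$ and $n_i\sim2\alpha d_{1i}^{-2}\log R$ for all $i\ne1$.*

**Lemma 6.** *With probability at least $1-\delta/2$, user 1 never rejects the best arm at a moment when $\gamma_-(n)\ge\beta(n)$.*

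### 3.3 The Lower Bounds

Our second main result shows that the rates in Table 1 cannot be improved on any instance with distinct means.

**Theorem 7.** *Fix an instance with distinct means. There is $c>0$ with the following property. For every $\epsilon\in(0,1)$, every correct procedure and all small $\delta$, some relabeling of the instance has $\mathbb P(\tau>T)\ge c$, where:*

*(a) $T=\delta^{-(1-\epsilon)/\alpha}$, if $m=1$;*

*(b) $T=\exp\big(2(1-\epsilon)\sqrt{L/(\alpha(m-1))}\big)$, if $m=2$, or if $K=2$ and $m\ge2$;*

*(c) $T=L/(m\Delta^2)$, for any $m$.*

The proof uses three lemmas. The first is a change of measure, which includes a free shift $c_u$ for each user. For an array $z$, let $\mathbb P_z$ be the law under which the rewards $X^u_{i,k}$ are independent $N(z^u_{i,k},1)$ variables.

**Lemma 8.** *For integers $b^u_i$, let $A(b)$ be the event that a correct procedure outputs arm 1 with final counts $n^u_i\le b^u_i$. Let $\nu$ be an instance whose best arm is not arm 1, and let $c_1,\dots,c_m\in\mathbb R$. If*

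$$V:=\frac12\sum_{u,i}\sum_{k\le b^u_i}(z^u_{i,k}-\nu_i-c_u)^2\le L,$$

*then $\mathbb P_z(A(b))\le\exp\big(-(\sqrt L-\sqrt V)^2\big)$.*

The second lemma shows that one unlucky recommendation can spoil a user permanently.

**Lemma 9.** *There are a positive-probability event $E$, depending only on one user's rewards, and a function $b(N)\sim2\alpha\Delta^{-2}\log N$ with the following property. Suppose $E$ occurs and her first recommendation is the best arm. Then, for every $N$, she accepts each other arm at most $b(N)$ times in the first $N$ steps, whatever the system does.*

The third lemma treats a user who samples all suboptimal arms heavily. Her decisions can be reproduced by rewards for arm 1 whose means drift down almost to $\mu_2$.

**Lemma 10.** *Fix $B$ and $\epsilon\in(0,1)$. Let $N$ be large, $h=\lceil\log^{3/2}N\rceil$, $h<s\le N$, and $a=2\sqrt{\gamma_+(N)/s}$. There are deterministic numbers $z_1,\dots,z_N$ such that:*

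*(i) Uniformly in $s$, $\ \frac12\sum_{k\le N}(z_k-\mu_2-a)^2\le(1+\epsilon)^2\frac\alpha4\log^2N+O(\log N)$.*

*(ii) Suppose $G_B$ holds and, in a run of at most $N$ steps, a user accepts every suboptimal arm more than $h$ times and arm 2 exactly $s$ times. Then replacing her rewards $X_{1,k}$ by $z_k+\xi_{1,k}$ changes none of her decisions.*

*Proof sketch of Theorem 7(b) for two users.* With constant probability, the first user served is spoiled as in Lemma 9. The second user must then sample every suboptimal arm heavily, since otherwise Lemma 8 can cheaply raise one of them above arm 1. Lemma 10 now applies. It reproduces the transcript from a reward law at divergence about $\frac\alpha4\log^2N$ from a law under which arm 2 is best. Correctness forces this divergence to reach about $L$. Appendix C gives the details.

## 4 Discussions and Future Work

Binary feedback alone does not force a polynomial typical cost. Two users remove the polynomial, and three recover the classical order in $\delta$ when there are at least five arms. Extra arms can even make the problem easier: with three users, adding three inferior arms to a two-armed instance lowers the cost from $\exp(\Theta(\sqrt L))$ to $\Theta(L)$.

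**Rare slow runs.** The lock-out argument of Yao et al. extends to any fixed population. It shows that the time bounds in Theorem 1(b) and (c) cannot hold with probability $1-2\delta$.

**Proposition 11.** *For every $m$ and every instance, there is $c>0$ such that every correct procedure has $\mathbb P(\tau>\delta^{-c})>2\delta$ for all small $\delta$.*

**Three or four arms.** For $m\ge3$ and $K\in\{3,4\}$, we have only the upper bound of Theorem 1(b) and the lower bound of Theorem 7(c). The true order is open. So is the optimal constant in Theorem 1(c).

**Moderate confidence and prior experience.** Our results are asymptotic, and the $o(1)$ terms decay slowly. The scripts also need users with no prior observations. It would be useful to know what survives when users arrive with histories or have slightly different means.

## Appendix A. Omitted Proofs from Sections 3.1 and 3.2

### A.1 Proof of Lemma 2

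Counts and sample means do not change during a passing Check. Each tried arm $i\ne a$ is rejected, so some tried arm $j\neq i$ satisfies $\hat\mu_j-\hat\mu_i\ge\sqrt{\gamma_-(n)}(n_i^{-1/2}+n_j^{-1/2})$. Move from $i$ to $j$ and repeat. Sample means strictly increase along this path, so it must end at $a$. Summing the inequalities proves the claim. ∎

### A.2 Proof of Lemma 3

Let $i\ne1$ be the best arm, $\gamma=\gamma_-(M)$, and $Z=\bar X_i(M)-\mu_i\sim N(0,1/M)$. Put $Y_k=\sum_{j\le k}(\xi_{1,j}-Z)$. If the script passes, Lemma 2 and $\mu_i>\mu_1$ give

$$Y_k\ge\sqrt{\gamma k}\qquad(k_0\le k\le M).$$

Set $w_k=\max\{k,k_0\}^{-1/2}$ for $k\le M$, and $w_{M+1}=0$. Let $H=\sum_{k_0<k\le M}1/k$ and $W=\sum_{k\le M}w_k(\xi_{1,k}-Z)$. If the script passes, summing by parts twice gives

$$W=\sum_{k=k_0}^M(w_k-w_{k+1})Y_k\ge\sqrt\gamma\sum_{k=1}^Mw_k\big(\sqrt k-\sqrt{k-1}\big)\ge\sqrt\gamma\,(1+H/2).$$

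The variable $W$ is a centered Gaussian with variance $\sum_kw_k^2+(\sum_kw_k)^2/M\le(1+H)+4$. The probability of passing is therefore at most

$$\exp\Big(-\frac\gamma8\cdot\frac{(H+2)^2}{H+5}\Big)\le\exp\Big(-\frac\gamma8(H-1)\Big).$$

Finally, $H\ge\log(M/k_0)-1$. ∎

### A.3 Proof of Lemma 4

In the Spacer, apply Lemma 2 to both Checks. Each of $\bar X_2(k_2)-\bar X_i(M)$ and $\bar X_1(M)-\bar X_2(k_2)$ is at least $\sqrt{\gamma_-(M)/k_2}$, and we add the two bounds.

In the Gauge, Lemma 2 applied to $\mathrm{Check}(1)$ and $\mathrm{Check}(3)$ gives the first two lines of (2). Just before $\mathrm{Feed}(4,1)$, we have $n=M_1$, $n_4=k_4$ and $n_2=M$. Acceptance implies $ucb_4>lcb_2$, which gives the third line. ∎

### A.4 Proof of Lemma 5

Every sweep contains an acceptance, because untried arms and the arm with the largest sample mean are never rejected. During sweep $p$ we thus have $p-1\le n\le Kp$, so $\Gamma\sim2\alpha\log p$.

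Almost surely some $G_B$ holds. By (1), arm 1 is eventually always accepted. Hence $n_1\sim p$ and $lcb_1\to\mu_1$, while eventually $lcb_j\le\mu_1$ for every $j$.

Fix $i\ne1$. By (1), $ucb_i=\mu_i+(1+o(1))r_i$. Therefore:

- acceptance in sweep $p$ implies $n_i\le(1+o(1))\,2\alpha d_{1i}^{-2}\log p$;
- rejection in sweep $p$ implies $n_i\ge(1-o(1))\,2\alpha d_{1i}^{-2}\log p$.

The first statement gives the upper bound after $R$ sweeps. It also forces a rejection in some sweep $p\in[R/2,R]$ when $R$ is large. The second statement then gives the lower bound. ∎

### A.5 Proof of Lemma 6

Fix an arm $i$ and let $S_k=\sum_{l\le k}\xi_{i,l}$. On the block $(1+\eta)^j\le k<(1+\eta)^{j+1}$, we have

$$\beta(k)\ge\beta_j:=2(1+\eta)\log\big(4K(j+2)^2/\delta\big).$$

We use the maximal inequality $\mathbb P(\max_{k\le n}|S_k|\ge v)\le2e^{-v^2/(2n)}$. It shows that $|S_k|\ge\sqrt{k\beta(k)}$ occurs somewhere in the block with probability at most

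$$2e^{-\beta_j/(2(1+\eta))}=\frac{\delta}{2K(j+2)^2}.$$

Summing over $j\ge0$ and all arms gives at most $\delta/2$. Outside these events, every interval contains its true mean whenever $\gamma_-(n)\ge\beta(n)$, because $\beta$ is increasing. The best arm is then accepted. ∎

## Appendix B. Proof of Theorem 1

**Correctness.** Condition on Phase-1, which is independent of the other users' rewards. Suppose the best arm is some $i$ other than the candidate arm 1.

By Lemma 3 and independence, Algorithm 2 outputs the candidate without calling Fallback with probability at most $e^{-(m-1)\psi(M)}\le\delta/2$.

By Lemma 4, Algorithm 3 does so only if $\bar X^u_1(M)-\bar X^u_i(M)\ge\hat g/2$, where $u=3$ if $i=2$ and $u=2$ otherwise. This difference is Gaussian with negative mean and variance $2/M$. The probability is at most $e^{-M\hat g^2/16}\le\delta/2$.

By Lemma 6, Fallback adds at most $\delta/2$ to the unconditional error probability. It stops almost surely, since $\gamma_-(n)\ge\beta(n)$ for large $n$ and, by Lemma 5, each suboptimal arm is rejected infinitely often.

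**Running time.** Fix a reward table in some $G_B$ and let $\delta\to0$. It suffices to prove each bound, with any fixed slack in place of $o(1)$, for all small $\delta$. Indeed, almost sure convergence implies convergence in probability, and there are finitely many relabelings. By Lemma 5, Phase-1 eventually finds the true ranking, and $\hat d_{ij}\to d_{ij}$. It costs $O(\sqrt L)$ steps.

*(a)* Let $R_\delta$ be the least integer such that $\gamma_-(n)\ge\beta(n)$ for all $n\ge R_\delta$. Since $\beta(n)=2L+O(\log L+\ell(n))$, we have $\log R_\delta\sim L/\alpha$. By Lemma 5, every suboptimal arm is rejected in some sweep in $(R_\delta,2R_\delta]$. Hence $\tau\le2KR_\delta$.

For (b) and (c), the first Feed of each script passes because no other arm has been tried. Its length tends to infinity, so (1) applies afterwards. Every later Feed, except $\mathrm{Feed}(4,1)$ in the Gauge, offers an arm better than all other tried arms, and so passes. Only that exception and the Checks remain.

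*(b)* At each Check, all counts are at least $k_0$ and $n\le KM$. All radii are then $O(1/\sqrt{\log M})$, so the Check passes. Each script takes at most $2KM$ steps. Since $\psi(M)\sim\frac\alpha4\log^2M$, we have $\log M\sim2\sqrt{L/(\alpha(m-1))}$.

*(c)* In this paragraph and the next, $\kappa,x,y,\lambda$ denote their limits. At both Spacer Checks, $r_2\to g/2$ and the radii of the other tried arms tend to zero. Since $\mu_3<\mu_2-g/2$ and $\mu_2+g/2<\mu_1$, both pass. Also $\theta_S\to g$.

Three instructions of the Gauge need attention.

1. At $\mathrm{Check}(3)$, we have $\Gamma\sim2\alpha\lambda^2\log M$, so $(r_3,r_4,r_5)\to(\lambda y,\lambda x,0)$. Thus $lcb_3-ucb_4\to d_{34}-\lambda(x+y)=\kappa>0$, and $ucb_5\to\mu_5<\mu_4$. Arms 4 and 5 are rejected.
2. At $\mathrm{Feed}(4,1)$, we have $\Gamma\sim2\alpha\log M$, so $ucb_4\to\mu_4+x=\mu_2+\kappa$. Arm 1 is untried, so every $lcb_j$ is at most $\mu_2$. Arm 4 is accepted.
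3. At $\mathrm{Check}(1)$, we have $lcb_1\to\mu_1$. The upper bounds of arms $2,3,4,5$ tend to $\mu_2,\ \mu_1-\kappa,\ \mu_2+\kappa,\ \mu_5$. All four are rejected.

Moreover,

$$\theta_G\to y+\lambda(x+y)-x=d_{13}+d_{34}-d_{24}-3\kappa=d_{12}-3\kappa\ge\tfrac58g .$$

So the algorithm outputs arm 1 without calling Fallback. Since $M_0=o(M)$ and $k_2,k_3,k_4=O(\log M)$, it uses $(K+1)M+o(L)$ steps, where $M\sim16L/g^2$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Lemma 8

Let $\mathbb Q$ give user $u$ the means $\nu_i+c_u$. Adding a constant to all of one user's rewards changes none of her decisions. The transcript therefore has the same law under $\mathbb Q$ as under $\nu$, and $\mathbb Q(A(b))\le\delta$.

The event $A(b)$ depends only on the algorithm's random seed and the rewards with $k\le b^u_i$. On these coordinates, the Gaussian likelihood ratio satisfies $\mathbb E_{\mathbb Q}[(d\mathbb P_z/d\mathbb Q)^q]=e^{q(q-1)V}$. The standard Hölder argument (see, e.g., Mironov, 2017) gives

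$$\mathbb P_z(A(b))\le\delta^{1-1/q}e^{(q-1)V}\qquad(q\ge1).$$

Take $q=\sqrt{L/V}$, or let $q\to\infty$ if $V=0$. ∎

### C.2 Proof of Lemma 9

Let $F$ be the event that $|\xi_{1,1}|\le1$ and $|\sum_{j=2}^k\xi_{i,j}|\le B\sqrt{k\ell(k)}$ for all $i$ and all $k\ge2$. Fix $B$ with $\mathbb P(F)>0$. For an integer $n^*$, set

$$D=2\sqrt{\gamma_+(n^*+K)}+B+1,\qquad e(k)=\frac{D+1}k+B\sqrt{\frac{\ell(k)}k}.$$

Since $D=O(\sqrt{\log n^*})$, we can fix $n^*$ so large that

$$2e(k)+2\sqrt{\gamma_+(Kk)/k}<\Delta\qquad\text{for all }k\ge n^*.\tag{3}$$

Let $E=F\cap\{\xi_{i,1}\in[-D-1,-D]\text{ for all }i\ge2\}$. By independence, $\mathbb P(E)>0$. On $E$, we have $|\bar X_i(k)-\mu_i|\le e(k)$ and $\bar X_1(k)\ge\mu_1-B-1$ for all $i,k$.

Suppose $1\le n_1\le n^*$ and all other counts are at most one. Then every tried arm $i\ge2$ has

$$ucb_i\le\mu_i-B-1-\sqrt{\gamma_+(n^*+K)}<lcb_1 .$$

So no suboptimal arm is accepted twice while $n_1\le n^*$.

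We claim that $n_1$ always remains a largest count. The first arm to overtake it would have to be accepted when $n_i=n_1=k>n^*$ and $n\le Kk$. By (3), that recommendation is rejected, which proves the claim.

Now suppose arm $i\ge2$ is accepted within the first $N$ steps at a count $k\ge\sqrt{\log N}$. Then

$$\Delta<e(k)+e(n_1)+\sqrt{\gamma_+(Kn_1)/n_1}+\sqrt{\gamma_+(N)/k}.$$

Since $n_1\ge k$, the first three terms tend to zero uniformly as $N\to\infty$. Hence $k\le(1+o(1))\gamma_+(N)/\Delta^2$. ∎

### C.3 Proof of Lemma 10

Write $\gamma=\gamma_+(N)$ and $k^*=\lceil16\gamma/\Delta^2\rceil$. Take $N$ so large that the following hold:

- $2\sqrt{\gamma/h}\le\frac12\min_i(\mu_i-\mu_{i+1})$, which gives $a\le\Delta/2$;
- $B\sqrt{\ell(N)}\le\epsilon\sqrt\gamma$;
- on $G_B$, all intervals contain their means whenever $n\ge h$.

Define

$$z_k=\begin{cases}\mu_1,&k\le k^*,\\ \mu_2+a+(1+\epsilon)\sqrt\gamma\,\big(\sqrt k-\sqrt{k-1}\big),&k>k^*.\end{cases}$$

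*(i)* The first $k^*$ terms contribute at most $k^*\Delta^2/2=O(\log N)$. By Cauchy–Schwarz, $(\sqrt k-\sqrt{k-1})^2\le\frac14\log\frac k{k-1}$. The remaining terms thus contribute at most $(1+\epsilon)^2\frac\gamma8\log N$. Now use $\gamma=2\alpha\log N+O(1)$.

*(ii)* Consider the user's last acceptance of a suboptimal arm $i$ in the original run. Just before it, $n_i\ge h$, so

$$ucb_i\le\mu_2+2\sqrt{\gamma/h}\le\mu_2+\Delta/2 .$$

If $n_1\ge k^*$ at that moment, then $lcb_1\ge\mu_1-2\sqrt{\gamma/k^*}\ge\mu_2+\Delta/2$, and she would reject. Hence $n_1<k^*$ at that moment.

Consequently, whenever $n_1>k^*$ in the original run, the suboptimal arms already have their final counts. She rejects each of them when it is offered. She accepts arm 1, since all intervals contain their means.

We show by induction on time that the modified run has the same transcript. Equal transcripts give equal counts and equal values of $\rho_t$. While $n_1\le k^*$, her observations in the two runs coincide. For $n_1=k>k^*$, we have

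$$\sum_{j\le k}(z_j-\mu_2-a)=k^*(\Delta-a)+(1+\epsilon)\sqrt\gamma\,\big(\sqrt k-\sqrt{k^*}\big)\ge(1+\epsilon)\sqrt{\gamma k},$$

because $k^*(\Delta-a)\ge k^*\Delta/2\ge2\sqrt{\gamma k^*}$. Also $\sum_{j\le k}\xi_{1,j}\ge-\epsilon\sqrt{\gamma k}$ on $G_B$. In the modified run, therefore, $lcb_1\ge\mu_2+a$.

The other intervals are unchanged. They satisfy $ucb_2\le\mu_2+2\sqrt{\gamma/s}=\mu_2+a$, and $ucb_i\le\mu_3+2\sqrt{\gamma/h}\le\mu_2$ for $i\ge3$. So she again rejects every suboptimal arm and accepts arm 1. ∎

### C.4 Proof of Theorem 7

Let $N=\lfloor T\rfloor$. We may assume that the algorithm makes at least one recommendation. Its first choice of user and arm is independent of the rewards, and some pair is chosen with probability at least $1/(mK)$. Relabel the instance so that this arm is best. Call the user in the pair user 1, and name the arms in decreasing order of their means.

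Let $S$ be the event that this pair is chosen first and that $E$ of Lemma 9 holds for user 1. Then $\mathbb P(S)\ge2c$, where $c=\mathbb P(E)/(2mK)$. Define

$$A=S\cap\{\tau\le N\text{ and the output is arm }1\}.$$

Since $\mathbb P(\tau>T)\ge2c-\delta-\mathbb P(A)$, it suffices to show that $\mathbb P(A)\to0$. In each use of Lemma 8 below, the defaults are $b^u_i=N$, $c_u=0$, $\nu_i=\mu_i$ and $z^u_{i,k}=\mu_i$.

**Part (a).** On $A$, we have $n_2\le b(N)$. Use this cap and $\nu_2=\mu_1+1/L$. Then $V=\frac12b(N)(\Delta+1/L)^2=(1-\epsilon+o(1))L$, and Lemma 8 gives $\mathbb P(A)\to0$.

**Part (c).** Use $\nu_2=\mu_1+1/L$. Then $V=\frac12mN(\Delta+1/L)^2=(\frac12+o(1))L$, and again $\mathbb P(A)\to0$.

**Part (b), two users.** Here $\frac\alpha4\log^2N\le(1-\epsilon)^2L$ and $h=\lceil\log^{3/2}N\rceil=o(L)$. For small $\delta$, on $A$, user 1 accepts each suboptimal arm at most $h$ times.

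First consider the part of $A$ on which user 2 also accepts a given arm $i\ge2$ at most $h$ times. Take $b^1_i=b^2_i=h$ and $\nu_i=\mu_1+1$. Then $V=O(h)=o(L)$. The union of these $K-1$ parts thus has probability $o(1)$.

Now fix $B$. For $h<s\le N$, let $A_s$ be the part of $A\cap G_B$ on which user 2 accepts every suboptimal arm more than $h$ times and arm 2 exactly $s$ times. Replace her rewards from arm 1 as in Lemma 10. For fixed $s$, this is a deterministic translation of the reward table, and it carries $\mathbb P$ to a law $\mathbb P_z$. It preserves the transcript on $A_s$. Therefore

$$\mathbb P(A_s)\le\mathbb P_z(A(b)),\qquad\text{where }b^2_2=s\text{ and }b^1_i=h\text{ for }i\ge2 .$$

Apply Lemma 8 with

$$\nu=(\mu_2+a,\ \mu_2+2a,\ \mu_3,\dots,\mu_K),\qquad c_1=\Delta-a,\qquad c_2=0 .$$

Arm 2 is best under $\nu$. The contributions to $V$ are as follows.

| | Arm 1 | Arm 2 | Arms $3,\dots,K$ |
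|---|---|---|---|
| User 1 | $0$ | $O(h)$ | $O(h)$ |
| User 2 | at most $(1+\epsilon)^2\frac\alpha4\log^2N+O(\log N)$ | $2sa^2=8\gamma_+(N)$ | $0$ |

Thus $V\le(1-\epsilon^2)^2L+o(L)$, and $\mathbb P(A_s)\le\delta^{\epsilon^4-o(1)}$ uniformly in $s$. There are at most $N=\delta^{-o(1)}$ values of $s$, so $\limsup\mathbb P(A)\le1-\mathbb P(G_B)$. Let $B\to\infty$.

**Part (b), two arms.** Now $(m-1)\frac\alpha4\log^2N\le(1-\epsilon)^2L$. Partition $A\cap G_B$ by the users' final counts $(s_1,\dots,s_m)$ of arm 2. There are at most $(N+1)^m=\delta^{-o(1)}$ parts, and $s_1\le h$ in each nonempty one. Take $\nu=(\mu_2,\mu_2+1/N)$ and $b^u_2=s_u$.

- If $s_u\le h$, leave user $u$'s rewards unchanged and take $c_u=\Delta$. She contributes $O(h)$ to $V$.
- If $s_u>h$, apply Lemma 10 to her and take $c_u=a_u=2\sqrt{\gamma_+(N)/s_u}$. Her arm 2 contributes $\frac12s_u(a_u+1/N)^2=O(\log N)$, and Lemma 10(i) bounds the contribution of her arm 1.

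The replacements preserve the transcript, and at most $m-1$ users are of the second kind. Again $V\le(1-\epsilon^2)^2L+o(L)$, and we conclude as for two users. ∎

### C.5 Proof of Proposition 11

Call a user *stubborn* if she always accepts the first arm she was offered, and accepts each other arm only the first time it is offered. Fix the algorithm's seed and run it for at most $N$ steps against stubborn users. This determines a first arm $a_u$ for each user, chosen arbitrarily if she is never served.

Let $\mu'$ be a relabeling of $\mu$ with a different best arm, and let $v=\min_i\mu_i-2$. Under either instance, the real users reproduce this run if, for every $u$,

$$\bar X^u_{a_u}(k)\ge v\ \text{ for all }k,\qquad X^u_{i,1}<v-2\sqrt{\gamma_+(N)}\ \text{ for all }i\ne a_u .$$

For each user, the first condition has probability at least $1-\sum_{k\ge1}e^{-2k}>1/2$. Each of the other conditions has probability $N^{-4\alpha-o(1)}$. By independence, they all hold with probability at least $N^{-C}$, for some constant $C$ and all large $N$.

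Take $N=\lceil\delta^{-1/(2C)}\rceil$. Suppose the stubborn run stops within $N$ steps with probability at least $1/2$ over the seed. Its output is wrong for at least one of $\mu$ and $\mu'$. One of these instances then has error probability at least $N^{-C}/4$, which exceeds $\delta$ for small $\delta$. This contradicts correctness. Hence $\mathbb P(\tau>N)\ge N^{-C}/2>2\delta$ for small $\delta$. ∎
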